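# Truncation Lowers the Risk Factor: Lower Bounds for Regenerative Policy Gradient in the Exponential Cost MDP

Claude

*Autonomous unpublished manuscript*

**Abstract.** The policy gradient algorithm of Moharrami, Murthy, Roy and Srikant truncates the exponential weight of each regenerative cycle at a level $M$. We determine how large $M$ must be in terms of the mean cycle length $N$. Suppose that the chain and its exponential twists have uniform mixing time $o(\ln N)$. As $N\to\infty$, truncating at $M=N^r$ replaces the risk factor $\alpha$ by $\alpha(1-1/r)$ if $r>1$, and yields the risk-neutral cost if $r<1$. For nondegenerate costs, a small fixed accuracy $\epsilon$ therefore requires $M=N^{\Theta(1/\epsilon)}$. For bounded mixing times, smooth policies and $r>1$, the gradient direction obeys the same law. We then construct a three-state MDP, with mean cycle lengths at most $K$, in which the algorithm learns to avoid the recurrent state by paying for a strictly more expensive action. Under polynomial step sizes and truncation levels, this lasts for $e^{\Omega(K)}$ cycles with probability bounded below independently of $K$. In this example, the level needed to correct the sign of the gradient is $M=e^{\Theta(K)}$.

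## 1 Introduction

The exponential cost criterion protects a controller against errors in its model of a Markov decision process (MDP). The risk factor $\alpha$ sets the degree of protection: the criterion is the average cost against an adversary who pays $1/\alpha$ per unit of Kullback–Leibler divergence from the nominal model. An algorithm that optimizes an approximation of this criterion may not deliver the protection that was requested.

Moharrami, Murthy, Roy and Srikant [1] gave a policy gradient algorithm for this criterion that allows general policy parameterizations and estimates no value function. It splits the trajectory into cycles at the visits to a recurrent state and gives each cycle an exponential weight. The weights can have infinite variance, so they are smoothly truncated at a level $M$. It is shown in [1] that the truncated cost and its gradient converge uniformly to the true ones as $M\to\infty$. The argument uses compactness and does not say how large $M$ has to be. This matters most in large state spaces, where returns to any given state are typically rare.

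In this paper, we answer the question in terms of the mean cycle length $N$. We first prove finite-$M$ upper and lower bounds on the truncated cost. For rapidly mixing chains they match asymptotically. After normalization, the truncated cost is the risk-sensitive cost with risk factor

$$\alpha\Big(1-\frac{\ln N}{\ln M}\Big)_+ .$$

Thus, the bias is of order $\ln N/\ln M$ over a wide range of $M$, even when successive states are independent. The same limitation applies, with the sample size in place of $M$, to estimators that see only the costs in each cycle and must avoid overestimating on every finite chain.

The formula also shows that a policy can lower its truncated cost by making returns rarer. We turn this observation into a three-state example in which the algorithm, with probability bounded below, favors the worse action for a time exponential in the largest mean cycle length. A general upper bound shows that the truncation level needed in this example has the right order on the logarithmic scale.

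**Related Work:** The algorithm of [1] extends the regenerative method of Marbach and Tsitsiklis [2]. Truncated importance weights are studied in [3], and the sample size needed for importance sampling in [4]. The phenomenon closest to our formula is the linearization of empirical cumulant generating functions [5, 6]. There the block length is deterministic, and the estimate is accurate up to a critical tilt and linear beyond it. Here the cycle length is random, and every risk factor is reduced in the same proportion. Our indistinguishability argument adapts the trimming construction used for mean estimation in [7].

Lower bounds for entropic risk in discounted and finite-horizon MDPs [8, 9] grow exponentially with the product of the risk factor and the horizon. In our results, the risk factor is fixed and the chain may forget its state in a few steps. Softmax policy gradient can be exponentially slow with exact gradients [10], and coherent risk objectives can have spurious stationary points [11]. In our example, the true objective is monotone and does not depend on the cycle length. To our knowledge, neither the formula above nor such an example has appeared before.

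**Notation:** We write $x_+=\max\{x,0\}$. The symbol Const stands for a positive constant that may differ between occurrences; its allowed dependence is specified in each proof.

## 2 The Exponential Cost and Its Truncation

Consider a finite MDP with transition probabilities $P(x,a,y)$ and costs $C(x,a)\in[0,1]$. Let $\mu_\theta$ be a twice differentiable family of policies, each inducing an irreducible and aperiodic chain. We omit $\theta$ when the policy is fixed. The process $(\Phi_i,U_i)$ of states and actions starts at a designated state $x^*$ unless stated otherwise. Let

$$\tau=\inf\{t\ge1:\Phi_t=x^*\},\qquad S_t=\sum_{i<t}C(\Phi_i,U_i),\qquad Z=\sum_{i<\tau}\nabla_\theta\ln\mu_\theta(\Phi_i,U_i).$$

The risk-sensitive cost with risk factor $u\ge0$ is $\Lambda(u)=\lim_t t^{-1}\ln\mathbb E[e^{uS_t}]$. It is the logarithm of the Perron root of

$$\widehat P_u(x,y)=\sum_a\mu(x,a)e^{uC(x,a)}P(x,a,y).$$

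The function $\Lambda$ is smooth and convex, with $\Lambda(0)=0$ and $0\le\Lambda'\le1$. Define

$$J(u)=\Lambda(u)/u,\qquad I(u)=u\Lambda'(u)-\Lambda(u)=u^2J'(u).$$

Here $J(u)$ is the entropic risk, and $J(0):=\Lambda'(0)$ is the average cost. The function $I$ is nondecreasing and satisfies $0\le I(u)\le u$. We fix the target risk factor $\alpha>0$.

Let $h_u$ be the Perron eigenvector of $\widehat P_u$. Under the twisted law $\check{\mathbb P}_u$, the process moves from $x$ to $y$ using action $a$ with probability

$$\mu(x,a)P(x,a,y)e^{uC(x,a)-\Lambda(u)}h_u(y)/h_u(x).$$

Hence, every path $\omega$ of length $t$ from $x^*$ to $x^*$ satisfies

$$\check{\mathbb P}_u(\omega)=e^{uS_t-t\Lambda(u)}\,\mathbb P(\omega).\tag{1}$$

Let $\check P_u$ and $\check\pi_u$ be the transition matrix and stationary distribution of the twisted state process. Set

$$N(u)=\check{\mathbb E}_u[\tau]=1/\check\pi_u(x^*),\qquad N=N(\alpha).$$

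The ordinary mean cycle length is $N(0)$.

For $M>1$, the truncation of [1] is

$$\ell_M(z)=z\quad(z\le M),\qquad \ell_M(z)=M\sum_{i=0}^4\frac{(\ln(z/M))^i}{i!}\quad(z>M).$$

The function $\ell_M$ is increasing and $\ell_M(z)/z$ is nonincreasing. Comparison with the exponential series gives

$$\min\{z,M\}\le\ell_M(z)\le\min\{z,\ s^{-4}M^{1-s}z^s\}\qquad\forall s\in(0,1].\tag{2}$$

For $\lambda\in\mathbb R$, let $H(\lambda)=e^{\alpha S_\tau-\lambda\tau}$ and $G(\lambda)=\ell_M(H(\lambda))$. By (1), $\Lambda(\alpha)$ solves $\mathbb E[H(\lambda)]=1$. The *truncated cost* $\Lambda^{(M)}$ is the solution of $\mathbb E[G(\lambda)]=1$. Since $1+y\le\ell_M(e^y)\le e^y$ and $\mathbb E[S_\tau]=J(0)\mathbb E[\tau]$,

$$\alpha J(0)\le\Lambda^{(M)}\le\alpha J(\alpha).\tag{3}$$

Let $f^{(M)}(\theta,\lambda)=\mathbb E^\theta[G(\lambda)Z]$. The gradient formulas of [1] are

$$N_\theta\nabla_\theta\Lambda_\theta(\alpha)=\check{\mathbb E}^\theta_\alpha[Z],\qquad f^{(M)}(\theta,\Lambda^{(M)}_\theta)=\mathbb E^\theta[\tau H\ell_M'(H)]\,\nabla_\theta\Lambda^{(M)}_\theta,\tag{4}$$

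where $H=H(\Lambda_\theta^{(M)})$. The algorithm of [1], in its unprojected form, runs one cycle under $\mu_{\theta_m}$ and updates

$$\theta_{m+1}=\theta_m-\gamma_mG_mZ_m,\qquad \widetilde\Lambda_{m+1}=\widetilde\Lambda_m+\eta\gamma_m(G_m-1).\tag{5}$$

Here $\eta>0$, and $G_m$ and $Z_m$ are the values of $\ell_{M_m}(H(\widetilde\Lambda_m))$ and $Z$ on that cycle.

**Assumption 1.** The integer $k\ge1$ satisfies $\frac12\check\pi_u(y)\le\check P_u^k(x,y)\le2\check\pi_u(y)$ for all states $x,y$ and all $u\in[0,\alpha]$.

The same inequalities then hold for all powers above $k$. By continuity in $u$ and compactness, every irreducible aperiodic chain has such a $k$. If $P(x,a,\cdot)$ does not depend on $(x,a)$, we can take $k=1$. More generally, uniform mixing of the original chain bounds $k$ independently of the number of states, and $|\ln N-\ln N(0)|\le\alpha k+\ln4$ (see Lemma 2).

## 3 Intuition Behind the Results

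This section is heuristic and is not used in the proofs.

### 3.1 The Cost of Closing a Cycle

Suppose that averaging a cost $c>J(0)$ over $t$ steps has probability about $e^{-t\mathcal I(c)}$. Such a stretch forms a cycle only if it ends at $x^*$, which costs another factor $1/N$. Its contribution to $\mathbb E[G(\lambda)]$ is roughly

$$N^{-1}e^{-t\mathcal I(c)}\min\{e^{t(\alpha c-\lambda)},M\}.$$

Without truncation, a large $t$ makes the factor $1/N$ irrelevant. With truncation, the contribution can reach one only if $t\,\mathcal I(c)\le\ln(M/N)$. At the largest such $t$, it reaches one when $\lambda\le\alpha c-\mathcal I(c)/s$, where $s=1-\ln N/\ln M$. Maximizing over $c$ gives $\Lambda(s\alpha)/s=\alpha J(s\alpha)$.

### 3.2 An Incentive to Avoid the Recurrent State

For $s$ near one, this suggests $\Lambda^{(M)}\approx\Lambda(\alpha)-I(\alpha)\ln N/\ln M$. Suppose that returns to $x^*$ are mostly caused by an action played with probability $q$. Then $N$ is of order $1/q$, and the truncated cost contains a term proportional to $\ln q/\ln M$. When $q\ln M$ is small, the slope of this term outweighs any bounded benefit of the action. Gradient descent then reduces $q$ further.

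## 4 The Effective Risk Factor

The first theorem makes Section 3.1 precise. It and its corollary are proved in Appendix A.

**Theorem 1.** *Let Assumption 1 hold, and let $M>1$ and $s\in(0,1]$.*

(i) *If $s\,(Me^{-4\alpha k})^{1-s}\ge8N$, then $\Lambda^{(M)}\ge\alpha J(s\alpha)$.*

(ii) *If $N>2k$, then*

$$\Lambda^{(M)}\le\max\Big\{\Lambda(\alpha)-\frac1{4k}\ln\frac N{2k},\ \ \alpha J(s\alpha)+\frac{64k\,(Me^{\alpha k})^{1-s}}{s^5N}\Big\}.$$

**Corollary 1.** *Fix $\alpha$. Consider any sequence of MDPs, policies and truncation levels for which Assumption 1 holds and $N\to\infty$.*

(i) *Suppose that $k=o(\ln N)$ and $\ln M/\ln N\to r\in[0,\infty]$. If $r=1$, suppose also that $k$ is bounded. Then*

$$\Lambda^{(M)}/\alpha-J\big(\alpha(1-1/r)_+\big)\to0.$$

(ii) *Suppose that $k+\ln N=o(\ln M)$, that $\ln\ln M=o(\ln N)$, and that $I(\alpha/2)$ is bounded away from zero. Then $\Lambda^{(M)}=\alpha J(s\alpha)$ with $1-s=(1+o(1))\ln N/\ln M$. In particular,*

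$$\Lambda(\alpha)-\Lambda^{(M)}=\Theta(\ln N/\ln M).$$

In part (i), $N$ can be replaced by the ordinary mean cycle length, by Lemma 2. Part (ii) allows much slower mixing, for example any $k$ polylogarithmic in $N$, provided that $\ln M$ is of larger order than $k$.

Notice that

$$\frac{d}{ds}\,\alpha J(s\alpha)=\frac{I(s\alpha)}{s^2}\in[I(\alpha/2),\,2\alpha]\qquad\forall s\in[1/2,1].\tag{6}$$

Hence, for $r\ge2$, the bias in part (i) lies between $I(\alpha/2)/r$ and $2\alpha/r$, up to $o(1)$. Call the costs nondegenerate if $I(\alpha/2)$ is bounded away from zero. For such costs and a small fixed accuracy $\epsilon$, a level $M=N^{\Theta(1/\epsilon)}$ is necessary and sufficient.

For example, let the states be independent and uniform on $n$ points, half with cost zero and half with cost one. As $n\to\infty$, the choice $M=n$ yields the average cost, and $M=n^2$ yields the entropic risk at $\alpha/2$.

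Next, we turn to the direction in which the algorithm moves. Define

$$v_\theta=\frac{f^{(M)}(\theta,\Lambda^{(M)}_\theta)}{\mathbb E^\theta[\tau G(\Lambda^{(M)}_\theta)]},\qquad s_\theta=1-\frac{\ln N_\theta}{\ln M}.$$

By (4), $v_\theta$ is $\nabla_\theta\Lambda_\theta^{(M)}$ multiplied by a number in $(0,1]$.

**Theorem 2.** *Let Assumption 1 hold with the same $k$ for all $\theta$. Suppose that the gradient and Hessian of $\ln\mu_\theta(x,a)$ have norm at most $B$ for all $\theta,x,a$. Fix $s_0>0$. For every $M\ge16$ and every $\theta$ with $s_\theta\ge s_0$,*

$$\Big\|v_\theta-\nabla_\theta\Lambda_\theta(u)\big|_{u=s_\theta\alpha}\Big\|\le\mathrm{Const}\sqrt{\frac{\ln\ln M}{\ln M}},$$

*where the constant depends only on $\alpha,k,B,s_0$.*

The proof is in Appendix B. Under these conditions, a stationary point of the truncated cost is approximately stationary for the reduced risk factor $s_\theta\alpha$.

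The next result, proved in Appendix D, shows that the limitation is not specific to $\ell_M$.

**Proposition 1.** *Fix an MDP and a policy as in Section 2, and let $n\ge1$ and $\delta\in(0,1)$. There is a second such MDP and policy whose true risk-sensitive cost is at most the truncated cost $\Lambda^{(n/\delta)}$ of the first. The two can be coupled so that their first $n$ cycles have identical cost sequences with probability at least $1-\delta$.*

Consider an estimator that sees only the cost sequences of $n$ cycles. Suppose that on every finite instance it overestimates the risk-sensitive cost by more than $\epsilon$ with probability at most $\delta$. Then on every instance it returns at most $\Lambda^{(n/\delta)}+\epsilon$ with probability at least $1-2\delta$. Corollary 1 therefore limits it as well. The second instance may mix slowly, so this conclusion does not cover estimators that rely on a known mixing time, or that use the identities of the states.

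## 5 An Exponential Lower Bound for the Algorithm

Let $K\ge4$ and $\alpha=\ln36$. Consider the following MDP on $\{0,1,2\}$, with $x^*=0$.

| State | Action | Cost | $e^{\alpha C}$ | To 0 | To 1 | To 2 |
|---|---|---|---|---|---|---|
| 0 | single action | $1$ | $36$ | $1/2$ | $0$ | $1/2$ |
| 1 | single action | $1$ | $36$ | $0$ | $1/2$ | $1/2$ |
| 2 | $a_1$ | $0$ | $1$ | $1/4$ | $1/4$ | $1/2$ |
| 2 | $a_2$ | $\ln4/\ln36$ | $4$ | $1/K$ | $1/2-1/K$ | $1/2$ |

The policy plays $a_1$ with probability $q=q(\theta)=e^\theta/(1+e^\theta)$. The chain is irreducible and aperiodic for every $q\in[0,1]$, and the assumptions of [1] on the MDP and the policies hold. With $p=q/4+(1-q)/K$, the stationary distribution is $(p,\frac12-p,\frac12)$. The mean cycle length is $1/p\le K$.

Under every policy, the events $\{\Phi_i=2\}$, $i\ge1$, are independent with probability $1/2$. States 0 and 1 have the same cost. Thus, $a_2$ adds to the current cost and has no effect on future costs, and it is the worse action for every risk factor. The Perron eigenvector is $h_\alpha=(36,36,4-3q)$, and

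$$\Lambda_\theta(\alpha)=\ln(20-3q/2).$$

This function is strictly decreasing in $\theta$ and does not involve $K$.

**Assumption 2.** The deterministic sequences $\gamma_m>0$ and $M_m>1$ do not depend on $K$. The sequence $M_m$ is nondecreasing and eventually at least 2. With $\Gamma_m=\sum_{i<m}\gamma_i$,

$$\Gamma_m\to\infty,\qquad\sum_m\gamma_m^2M_m^2<\infty,\qquad\ln M_m=O(\Gamma_m).$$

This includes the polynomial schedules suggested in [1]: $\gamma_m=\gamma_0(m+1)^{-\rho}$ and $M_m=\gamma_m^{-\beta}$, with $\gamma_0\in(0,1)$, $\rho\in(0,1]$, $\beta>0$ and $2\rho(1-\beta)>1$. It also includes any fixed $M\ge2$ with the usual step sizes.

**Theorem 3.** *There are absolute constants $c,C_1>0$ such that the following hold for all $K\ge4$.*

(i) *If $M\ge2$ and $(q(\theta)+1/K)\ln M\le c$, then $\frac d{d\theta}\Lambda^{(M)}_\theta>0$. If $\ln M\ge C_1K$, then $\frac d{d\theta}\Lambda^{(M)}_\theta<0$ for every $\theta$.*

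(ii) *Let Assumption 2 hold, and fix $\eta>0$ and any initial point $(\theta_0,\widetilde\Lambda_0)$. There are $c_1,c_2>0$, independent of $K$, such that with probability at least $c_1$ the iterates of (5) satisfy*

$$q(\theta_m)\le\min\{q(\theta_0),\ c_2/\Gamma_m\}\qquad\text{for all }m\ge1\text{ with }\ln M_m\le cK.$$

The proof is in Appendix C. For the polynomial schedules, the expected number of cycles before the algorithm first improves on its initial policy is $e^{\Omega(K)}$. For a fixed $M\in[2,e^{cK}]$, the algorithm converges to the worst policy with probability at least $c_1$.

The constant $c_1$ depends on the initial point, $\eta$ and the schedule, and it may be small. The proof also shows that an iterate which reaches the bad region at a sufficiently late time, independent of $K$, stays there over the stated range with probability close to one.

The second assertion of part (i) comes from a general upper bound, proved in Appendix D.

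**Proposition 2.** *Consider any MDP as in Section 2 with tabular softmax policies $\mu_\theta(x,a)\propto e^{\theta_{x,a}}$. Fix $\theta$. Let $R\ge1$ satisfy $\max h_\alpha\le R\min h_\alpha$ and $\check{\mathbb E}_\alpha[\tau\mid\Phi_0=x]\le RN$ for all $x$. If $\xi:=M^{-1/(4\alpha RN)}\le1/(16R)$, then for all $(x,a)$,*

$$\Big|\frac1Nf^{(M)}_{x,a}(\theta,\Lambda_\theta^{(M)})-\frac{\partial\Lambda_\theta(\alpha)}{\partial\theta_{x,a}}\Big|\le544\,e^\alpha R^3\,\xi\,\mu_\theta(x,a).$$

For bounded $R$ and $\alpha$, a level $M=e^{O(N)}$ thus makes the error an arbitrarily small fixed multiple of the action probability.

## 6 Conclusion

For rapidly mixing chains with long cycles, truncation multiplies the risk factor by $(1-\ln N/\ln M)_+$ in the limit. Risk sensitivity begins only when $M$ is about the mean cycle length, and accuracy $\epsilon$ for nondegenerate costs needs $M=N^{\Theta(1/\epsilon)}$. When the policy controls the cycle length, even the sign of the gradient can be wrong until $M$ is exponential in that length. These results are consistent with the convergence theorems of [1], but they rule out a general guarantee for the algorithm, under polynomial schedules, that is polynomial in the mean cycle length. We leave open whether changing the recurrent state during learning can avoid the exponential delay.

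## A Proofs of Theorem 1 and Corollary 1

We use Lemmas 2–4, which are proved in Appendix E.

**Proof of Theorem 1(i).** Set $\lambda=\alpha J(s\alpha)=\Lambda(s\alpha)/s\in[0,\alpha]$. Let $H=H(\lambda)$ and $W=\min\{H,M\}$. By (2), it suffices to show that $\mathbb E[W]\ge1$. By (1), $H^s$ is the density of $\check{\mathbb P}_{s\alpha}$ with respect to $\mathbb P$ on cycles. Therefore,

$$s(\mathbb E[W]-1)=\mathbb E[sW+1-s-H^s].$$

The integrand is nonnegative on $\{H\le M\}$ by concavity of $z^s$, and it is at least $sW-H^s$ everywhere.

The process $Y_t=\alpha S_t-\lambda t$ has increments in $[-\alpha,\alpha]$. The hypothesis implies $\ln M>4\alpha k$. Define

$$\sigma=\inf\{t:Y_t\ge\ln M-2\alpha k\},\qquad A=\{\sigma<\tau\}.$$

Outside $A$, we have $H\le M$. On $A\cap\{\tau\le\sigma+k\}$, we have $Me^{-3\alpha k}\le H\le M$. By the strong Markov property and Assumption 1, the latter event has twisted probability at least $\check{\mathbb P}_{s\alpha}(A)/(2N(s\alpha))$. Hence,

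$$s(\mathbb E[W]-1)\ge\check{\mathbb E}_{s\alpha}[sWH^{-s}-1;A]\ge\check{\mathbb P}_{s\alpha}(A)\Big(\frac{s(Me^{-3\alpha k})^{1-s}}{2N(s\alpha)}-1\Big).$$

Lemma 2 gives $N(s\alpha)\le4Ne^{\alpha k(1-s)}$, so the right-hand side is nonnegative. ∎

**Proof of Theorem 1(ii).** Let $\lambda$ be the maximum in the statement, and set

$$\delta=s\lambda-\Lambda(s\alpha)\ge\frac{64k(Me^{\alpha k})^{1-s}}{s^4N}.$$

Apply the first upper bound in (2) to cycles with $\tau\le k$, and the second to the others. Lemma 4 yields

$$\mathbb E[G(\lambda)]\le1-\frac1{8k}+\frac{8(Me^{\alpha k})^{1-s}}{s^4N\delta}\le1.$$

Thus $\Lambda^{(M)}\le\lambda$. ∎

**Proof of Corollary 1.** (i) The first term of the maximum in Theorem 1(ii) tends to $-\infty$.

Suppose that $r>1$, and let $s^*=1-1/r$. For each fixed $s\in(0,s^*)$, Theorem 1(i) eventually applies. For each fixed $s\in(s^*,1]$, the error term in Theorem 1(ii) tends to zero. When $r=\infty$, use (3) for the upper bound. Since $0\le J'(u)\le1/u$ for every instance, letting $s\to s^*$ proves the claim.

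Suppose that $r\le1$. The lower bound is (3). Lemma 3, applied to the untwisted chain with $F=uC$, gives $J(u)\le J(0)+2k^2u$. For $r<1$, apply Theorem 1(ii) with $s=(\ln N)^{-3}$. For $r=1$, apply it with a fixed $s>0$ and then let $s\downarrow0$.

(ii) Put $\zeta=\ln N/\ln M\to0$ and fix $\epsilon\in(0,1)$. Theorem 1(i) eventually applies at $s=1-(1+\epsilon)\zeta$.

At $s=1-(1-\epsilon)\zeta$, the error term in Theorem 1(ii) is $N^{-\epsilon+o(1)}=o(\zeta)$, because $k\le\ln M=N^{o(1)}$. Moreover, $\ln(N/(2k))/(4k\zeta)\to\infty$. By (6), the maximum is eventually attained by its second term, and the error is absorbed by increasing $s$ by $o(\zeta)$. Since $\epsilon$ is arbitrary, both assertions follow from (6). ∎

## B Proof of Theorem 2

Constants may depend on $\alpha,k,B,s_0$. Write $u=s_\theta\alpha$, $\epsilon=\ln\ln M/\ln M$, $\lambda=\Lambda_\theta^{(M)}$ and $G=G(\lambda)$. Let $\theta'=\theta+d$ with $\|d\|\le1$. We bound $\Lambda_{\theta'}(u)-\Lambda_\theta(u)$ from above using the true gradient, and from below using $v_\theta$.

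**Step 0, An upper bound.** Let $F=\ln(\mu_{\theta'}/\mu_\theta)$. By the definition of the twisted law,

$$\Lambda_{\theta'}(u)-\Lambda_\theta(u)=\lim_t\frac1t\ln\check{\mathbb E}^\theta_u\exp\Big(\sum_{i<t}F(\Phi_i,U_i)\Big).$$

We have $|F|\le B\|d\|$ and $F\le d\cdot\nabla\ln\mu_\theta+\frac B2\|d\|^2$. Let $\bar L$ be the stationary mean of $\nabla\ln\mu_\theta$ under $\check{\mathbb P}^\theta_u$. Lemma 3 gives

$$\Lambda_{\theta'}(u)-\Lambda_\theta(u)\le d\cdot\bar L+\mathrm{Const}\,\|d\|^2.\tag{7}$$

The Perron root is differentiable, so $\bar L=\nabla_\theta\Lambda_\theta(u)$. Both $\bar L$ and $v_\theta$ have norm at most $B$. We may therefore assume that $M$ is large.

**Step I, The truncated weight under a nearby policy.** Theorem 1(i) applies at $s_-=s_\theta-\epsilon$, because $M^{1-s_-}=N_\theta\ln M$. Hence,

$$s_-\lambda\ge\Lambda_\theta(s_-\alpha)\ge\Lambda_\theta(u)-\alpha\epsilon.$$

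Set $s=\min\{1,s_\theta+2\epsilon\}$ and $z=\Lambda_{\theta'}(s\alpha)-s\lambda+\epsilon$. Then

$$-\alpha\le z\le\Lambda_{\theta'}(u)-\Lambda_\theta(u)+(3\alpha+1)\epsilon.\tag{8}$$

We claim that $\mathbb E^{\theta'}[Ge^{-z\tau}]\le1$. If $s=1$, this follows from $G\le H(\lambda)$ and (1).

If $s<1$, then $1<M^{1-s}=N_\theta/(\ln M)^2$. The probabilities of a path of length $k$ under $\theta$ and $\theta'$ differ by a factor of at most $e^{Bk}$. Assumption 1 for the untwisted chains and Lemma 2 therefore give $N_{\theta'}\ge N_\theta/\mathrm{Const}$. In particular, $\ln(N_{\theta'}/(2k))/(4k)\ge2\alpha$ for large $M$. Since $\lambda+z\ge-\alpha$, Lemma 4 for $\theta'$ and (2) give

$$\mathbb E^{\theta'}[Ge^{-z\tau}]\le1-\frac1{8k}+\frac{8(Me^{\alpha k})^{1-s}}{s^4N_{\theta'}\,\epsilon}\le1-\frac1{8k}+\frac{\mathrm{Const}}{\epsilon(\ln M)^2}\le1.$$

**Step II, A lower bound.** The measure $Q=G\,\mathbb P^\theta$ is a probability law on cycles, and $v_\theta=\mathbb E_Q[Z]/\mathbb E_Q[\tau]$. The log-likelihood ratio of a cycle under $\theta'$ relative to $\theta$ is at least $d\cdot Z-\frac B2\|d\|^2\tau$. By Step I,

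$$\mathbb E_Q\exp\big(d\cdot Z-\tfrac B2\|d\|^2\tau-z\tau\big)\le1.$$

Jensen's inequality gives $d\cdot v_\theta\le z+\frac B2\|d\|^2$. Together with (7) and (8), this yields

$$d\cdot(v_\theta-\bar L)\le\mathrm{Const}\,(\|d\|^2+\epsilon).$$

Choose $d$ of length $\sqrt\epsilon$ in the direction of $v_\theta-\bar L$. ∎

## C Proof of Theorem 3

We first show that the mean update has the wrong sign when $p\ln M$ is small. A standard martingale argument then keeps the iterates in this region. Finally, we give a finite sequence of cycles that leads there.

**Step 0, Estimates for one cycle.** All constants in this step are absolute.

**Lemma 1.** *There are $c_0,C_0>0$ such that the following hold whenever $K\ge4$, $M\ge2$ and $\nu:=e^\lambda\in[17,21]$.*

(a) $\mathbb E[G(\lambda)^2\tau^2]\le C_0M^2$.

(b) *$\mathbb E[G(\lambda)]\ge1$ if $\nu\le18$, and $\mathbb E[G(\lambda)]\le1$ if $\nu\ge20$.*

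(c) *If $p\ln M\le c_0$ and $\nu\le20e^\epsilon$ for some $\epsilon>0$, then $f^{(M)}(\theta,\lambda)\ge c_0\,q\min\{\ln M,1/\epsilon\}$.*

*Proof.* The factor $e^{\alpha C/2}$ is at most 2 in state 2 and equals 6 elsewhere. The visits to state 2 are independent fair coin flips, so

$$\mathbb E\big[e^{(\alpha S_t-\lambda t)/2}\big]\le6\cdot4^{t-1}\nu^{-t/2}\le\tfrac32\varrho^t,\qquad\varrho=4/\sqrt{17}<1.\tag{9}$$

By (2) with $s=1/4$, we have $G^2\le4^8M^{3/2}H^{1/2}$. Summing over the values of $\tau$ proves (a).

For $\nu\le18$, the cycle $0\to0$ alone contributes $\frac12\ell_M(36/\nu)\ge1$. For $\nu\ge20$, we have $\lambda\ge\Lambda_\theta(\alpha)$. This proves (b).

For (c), define a *stem* of length $t\ge1$ to be a path of $t$ steps, including its actions, that starts at 0, does not return to 0, and ends at 2. Give it the weight $w=e^{\alpha S_t}/\nu^{t+1}$, and let

$$A_t=\sum_{\text{stems of length }t}\mathbb P(\text{stem})\,\ell_M(w),\qquad A=\sum_{t\ge1}A_t.$$

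The cycle of length one has $Z=0$. Every other cycle is a stem followed by a step from 2 to 0. This step uses $a_1$ with probability $q/4$, giving $H=w$, or $a_2$ with probability $(1-q)/K$, giving $H=4w$.

The score $Z$ is the number of uses of $a_1$ minus $q$ times the number of visits to state 2. Hence $Z\ge\mathbf 1\{\text{the last action is }a_1\}-qt$. Since $\ell_M(4w)\le4\ell_M(w)$,

$$f^{(M)}(\theta,\lambda)\ge q\Big(\frac A4-4p\sum_ttA_t\Big).$$

By (2) with $s=1/2$ and (9), $A_t\le24\sqrt M\varrho^t$. Thus $\sum_{t>T}tA_t\le1$ for $T=\mathrm{Const}\cdot\ln M$. Also, $A\ge A_1=18/\nu^2\ge18/441$. It follows that

$$\sum_ttA_t\le TA+1\le\mathrm{Const}\cdot A\ln M.$$

For a small enough $c_0\le1/8$, we obtain $f^{(M)}(\theta,\lambda)\ge qA/8$.

It remains to bound $A$ from below. Let $2\le t\le\min\{\ln M,1/\epsilon\}$. Then $w\le(36/17)^t\le M$, so no truncation occurs. Keep only the stems that never use $a_1$. Each transition within $\{1,2\}$ then has probability at least $(1-4p)/2$. Summing over the states at times $2,\dots,t-1$ gives

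$$A_t\ge\frac{36}{\nu^3}\Big(\frac{20}\nu\Big)^{t-2}(1-4p)^{t-1}\ge\frac{18}{21^3e},$$

where we used $\epsilon t\le1$ and $4pt\le1/2$. The same lower bound holds for $A_1$. Hence $A\ge\mathrm{Const}\cdot\min\{\ln M,1/\epsilon\}$, and (c) follows after decreasing $c_0$. ∎

We can now prove part (i), with $c=c_0/2$. By Lemma 1(b), $\Lambda_\theta^{(M)}\in[\ln18,\ln20]$. The first assertion follows from Lemma 1(c) and (4).

For the second, the entries of $h_\alpha$ differ by a factor of at most 36, so $\check P_\alpha(x,y)\ge\check P_0(x,y)/720$. The paths $0\to2$ and $0\to2\to1$ therefore have twisted probabilities bounded below. Thus, Proposition 2 applies with an absolute $R$. From every state, the twisted chain hits 0 within two steps with probability at least $\mathrm{Const}/K$, so $N\le\mathrm{Const}\cdot K$.

The two tabular scores at state 2 are $Z$ and $-Z$. Applying Proposition 2 to both, with $\ln M\ge C_1K$ and $C_1$ large, gives

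$$\Big|\frac1Nf^{(M)}(\theta,\Lambda_\theta^{(M)})-\frac{d\Lambda_\theta(\alpha)}{d\theta}\Big|\le\frac1{80}\min\{q,1-q\}.$$

Since $\frac d{d\theta}\Lambda_\theta(\alpha)\le-\frac3{80}\min\{q,1-q\}$, the assertion follows from (4).

**Step I, Staying in the bad region.** From now on, constants may depend on $\eta$, the schedule and the initial point, but not on $K$. Choose $\kappa>0$ and $\epsilon\in(0,1/50]$ such that, for all large $m$,

$$\ln M_m\le\tfrac12c_0\kappa\Gamma_m,\qquad\kappa\le c_0\min\{\ln M_m,1/\epsilon\}.\tag{10}$$

If $M_m$ is bounded, take $\kappa=c_0\ln2$ and $\epsilon=1/50$. Otherwise, Assumption 2 allows us to take $\kappa$ large and then $\epsilon$ small. Define $\bar\theta_m=\ln(2/(\kappa\Gamma_m))$ and

$$X^1_m=\theta_m-\bar\theta_m,\qquad X^2_m=\widetilde\Lambda_m-\ln20,\qquad X^3_m=\ln18-\widetilde\Lambda_m.$$

Take $m_0$ large, and condition on a history with $X^j_{m_0}\le0$ for $j=1,2,3$. Let $\sigma$ be the first $m\ge m_0$ at which some $X^j_m>\epsilon$ or $\ln M_m>cK$.

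For $m_0\le m<\sigma$, we have $e^{\widetilde\Lambda_m}\in[17,20e^\epsilon]\subset[17,21]$ and $q(\theta_m)\le3/(\kappa\Gamma_m)$. By (10), $p\ln M_m\le3c_0/8+c_0/2\le c_0$. Thus Lemma 1 applies, and the conditional mean increment of $X^1_m$ is at most

$$\gamma_m\big(1/\Gamma_m-\kappa q(\theta_m)\big).$$

If $X^1_m\ge0$, then $q(\theta_m)\ge e^{\bar\theta_m}/2=1/(\kappa\Gamma_m)$, because $\bar\theta_m\le0$ for large $m$. The mean increment is then nonpositive. By Lemma 1(b), $X^2$ and $X^3$ also have nonpositive mean increments whenever they are nonnegative. Since $\gamma_mM_m\to0$, all three mean increments are at most $\epsilon/2$ before $\sigma$, once $m_0$ is large.

By Lemma 1(a) and $|Z|\le\tau$, the martingale part of each $X^j$, started at $m_0$ and stopped at $\sigma$, has total variance at most

$$C_0(1+\eta^2)\sum_{m\ge m_0}\gamma_m^2M_m^2.$$

By Doob's inequality, all three martingales stay in $[-\epsilon/4,\epsilon/4]$ with probability tending to one as $m_0\to\infty$, uniformly in $K$.

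On this event, fix $j$ and a finite $m\in[m_0,\sigma]$. Let $i\in[m_0,m]$ be the last time with $X^j_i\le0$. Between $i$ and $m$, only the first mean increment can be positive, and the martingale changes by at most $\epsilon/2$. Hence $X^j_m\le\epsilon$. So $\sigma$ can only be triggered by $\ln M_m>cK$, and

$$q(\theta_m)\le3/(\kappa\Gamma_m)\qquad\text{for all }m\ge m_0\text{ with }\ln M_m\le cK.\tag{11}$$

**Step II, Reaching the bad region.** Write $\nu_m=e^{\widetilde\Lambda_m}$ and consider the following deterministic sequence of cycles.

- If $\nu_m\le19$, take the cycle $0\to0$. It has probability $1/2$, score zero, and $G_m\ge\min\{36/19,M_0\}>1$.
- If $\nu_m>19$, take the cycle $0\to2\to0$ with action $a_1$. It has probability $q(\theta_m)/8$, score $1-q(\theta_m)$, and $G_m=36/\nu_m^2<1/10$.

Neither the updates nor the probabilities involve $K$. Along this sequence, $\theta_m$ is nonincreasing and $\widetilde\Lambda_m$ is bounded below, so $G_m$ is bounded. Each update moves $\widetilde\Lambda_m$ in the direction of $\ln19$ by an amount between two constant multiples of $\gamma_m$. Since $\gamma_m\to0$ and $\Gamma_m\to\infty$, we get $\widetilde\Lambda_m\to\ln19$.

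In particular, $\sum_{i<m}\gamma_i(G_i-1)$ is bounded. The step sizes of the cycles of the second kind before time $m$ therefore sum to at least $\mathrm{Const}\cdot\Gamma_m-O(1)$. Each such cycle lowers $\theta$ by at least a constant multiple of its step size. Hence,

$$\theta_m\le O(1)-\mathrm{Const}\cdot\Gamma_m\le\bar\theta_m\qquad\text{for all large }m.$$

Fix $m_0$ so large that this sequence has $X^j_{m_0}\le0$ for all $j$, that $3/(\kappa\Gamma_{m_0})\le q(\theta_0)$, and that the event of Step I has conditional probability at least $1/2$. The first $m_0$ cycles follow the prescribed sequence with a positive probability that does not depend on $K$. Part (ii) now follows from (11), with $c_2=\max\{3/\kappa,\Gamma_{m_0}\}$. ∎

## D Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Let $M=n/\delta$ and $H=H(\Lambda^{(M)})$. If $\mathbb P(H>M)=0$, then $\Lambda^{(M)}=\Lambda(\alpha)$ and the original instance will do.

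Otherwise, $0<\mathbb P(H>M)<1/M$, because $\mathbb E[\ell_M(H)]=1$. Replace each cycle with $H>M$ or $\tau>T$ by a one-step cycle of cost zero, whose weight is at most one. For large $T$, a replacement has probability at most $1/M$, and the new mean weight is at most

$$1-(M-1)\mathbb P(H>M)+\mathbb P(\tau>T)\le1.$$

The new law of cost sequences has finite support. It is realized by a finite MDP whose states are the prefixes of unfinished cycles, with the empty prefix as $x^*$. An action specifies the next cost and whether the cycle ends, and the policy uses the corresponding conditional probabilities.

This chain is irreducible. It is aperiodic because it has a cycle of length one. By (1) and the bound on the mean weight, its risk-sensitive cost is at most $\Lambda^{(M)}$. A union bound over the $n$ cycles gives the coupling. ∎

**Proof of Proposition 2.** Write $\check{\mathbb E}=\check{\mathbb E}_\alpha$, $b=1/(2RN)$ and $T=\ln M/\alpha$, so that $\xi=e^{-bT/2}$. We have

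$$\tau^j\le j!\,\#\{0\le i_1\le\dots\le i_j<\tau\}.$$

The Markov property then gives Kac's bound $\check{\mathbb E}[\tau^j\mid\Phi_0=x]\le j!(RN)^j$. Hence $\check{\mathbb E}[e^{b\tau}\mid\Phi_0=x]\le2$ for every $x$. In particular,

$$\check{\mathbb P}(\tau>T)\le2\xi,\qquad\check{\mathbb E}[\tau;\tau>T]\le4\xi/b\le N/2.$$

Let $\delta=\Lambda(\alpha)-\Lambda^{(M)}\ge0$ and $Y=G(\Lambda^{(M)})/H(\Lambda(\alpha))$. Then $\check{\mathbb E}[Y]=1$ and $0\le Y\le e^{\delta\tau}$. On $\{\tau\le T\}$ there is no truncation, so $Y=e^{\delta\tau}\ge1+\delta\tau$. It follows that $1\ge1-2\xi+\delta N/2$, and thus $\delta\le8R\xi b\le b/2$. By convexity,

$$|Y-1|\le e^{\delta\tau}-1+\mathbf 1\{\tau>T\}\le(2\delta/b+\xi)e^{b\tau/2}\le17R\xi\,e^{b\tau/2}.$$

The score satisfies

$$|Z_{x,a}|\le\sum_{i<\tau}\big(\mathbf 1\{(\Phi_i,U_i)=(x,a)\}+\mu(x,a)\big).$$

The twisted probability of action $a$ in state $x$ is at most $e^\alpha R\mu(x,a)$. Conditioning at times $i+1$ and $i$, and using $\check{\mathbb P}(\tau>i)\le2e^{-b(i+1)}$, we obtain

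$$\check{\mathbb E}\big[e^{b\tau/2}|Z_{x,a}|\big]\le\sum_{i\ge0}2e^{b(i+1)/2}\cdot2e^\alpha R\mu(x,a)\cdot2e^{-b(i+1)}\le32e^\alpha R^2N\mu(x,a).$$

By (1) and (4), the quantity to be bounded is $|\check{\mathbb E}[(Y-1)Z_{x,a}]|/N$. The result follows. ∎

## E Supporting Results

**Lemma 2.** (a) *Under Assumption 1, $|\ln N(u)-\ln N(v)|\le k|u-v|+\ln4$ for $u,v\in[0,\alpha]$.*

(b) *Suppose that the untwisted chain satisfies $D^{-1}\nu(y)\le\check P_0^j(x,y)\le D\nu(y)$ for all $x,y$ and some distribution $\nu$. Then Assumption 1 holds with a $k$ that depends only on $j,D,\alpha$.*

*Proof.* By (1), $\check P^k_u(x^*,x^*)=\mathbb E[e^{uS_k-k\Lambda(u)};\Phi_k=x^*]$. The exponent is $k$-Lipschitz in $u$, and the left-hand side is within a factor of two of $1/N(u)$. This proves (a).

For (b), the entries in each column of $\widehat P^j_u$ differ by a factor of at most $D^2e^{\alpha j}$, and hence so do the entries of $h_u$. Thus $\check P_u^j(x,y)/\check\pi_u(y)\in[1/D',D']$, where $D'=D^4e^{2\alpha j}$. Doeblin's contraction gives

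$$\big|\check P_u^{jn}(x,y)/\check\pi_u(y)-1\big|\le D'(1-1/D')^{n-1}.$$

Take $n$ large enough that the right-hand side is at most $1/2$. ∎

**Lemma 3.** *Let Assumption 1 hold and $u\in[0,\alpha]$. Let $F(x,a)$ take values in an interval of length $w$, with stationary mean $\bar F$ under $\check{\mathbb P}_u$. Then*

$$\lim_t\frac1t\ln\check{\mathbb E}_u\exp\Big(\sum_{i<t}F(\Phi_i,U_i)\Big)\le\bar F+2k^2w^2.$$

*Proof.* Let $F_1(x)=\check{\mathbb E}_u[F(\Phi_0,U_0)\mid\Phi_0=x]$. By Assumption 1, $\check P_u^k$ reduces the oscillation of any function by at least half. Thus $V=\sum_{t\ge0}\check P_u^t(F_1-\bar F)$ has oscillation at most $2kw$. The variables

$$F(\Phi_i,U_i)-\bar F+V(\Phi_{i+1})-V(\Phi_i)$$

are martingale differences with conditional range at most $3kw$. Apply Hoeffding's lemma to each and telescope the terms in $V$. ∎

**Lemma 4.** *Let Assumption 1 hold and $N>2k$. Set $b=\ln(N/(2k))/(4k)$. For $\lambda\ge\Lambda(\alpha)-b$, $s\in(0,1]$ and $\delta>0$,*

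$$\mathbb E[H(\lambda);\tau\le k]\le1-\frac1{8k},\qquad\mathbb E\big[e^{s\alpha S_\tau-(\Lambda(s\alpha)+\delta)\tau};\tau>k\big]\le\frac{8e^{\alpha k(1-s)}}{N\delta}.$$

*Proof.* Under $\check{\mathbb P}_\alpha$, the chain hits $x^*$ within $k$ steps from any state with probability at least $1/(2N)$. All mean hitting times are therefore at most $2kN$. Hence $N\le k+2kN\check{\mathbb P}_\alpha(\tau>k)$, which gives $\check{\mathbb P}_\alpha(\tau>k)\ge1/(4k)$.

Let $\varphi(z)=\check{\mathbb E}_\alpha[e^{z\tau};\tau\le k]$. By (1), the first expectation in the statement is at most $\varphi(b)$. We may assume that $\varphi$ is not identically zero, so that $\varphi(z_0)=1$ for some $z_0>0$.

The numbers $e^{z_0t}\check{\mathbb P}_\alpha(\tau=t)$, $1\le t\le k$, form the interarrival law of a renewal process. This process must have a renewal in $\{k,\dots,2k-1\}$. Its probability of a renewal at a time $t\ge k$ is at most $e^{z_0t}\check P^t_\alpha(x^*,x^*)\le2e^{z_0t}/N$. Thus $1\le2ke^{2kz_0}/N$, that is, $z_0\ge2b$. By convexity,

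$$\varphi(b)\le\tfrac12\varphi(0)+\tfrac12\varphi(2b)\le1-\frac1{8k}.$$

By (1) and Assumption 1, the second expectation equals

$$\sum_{t>k}e^{-\delta t}\,\check{\mathbb P}_{s\alpha}(\tau=t)\le\sum_{t>k}e^{-\delta t}\,\check P^t_{s\alpha}(x^*,x^*)\le\frac2{\delta N(s\alpha)}.$$

Lemma 2(a) completes the proof. ∎
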